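# On improving a given solution of MIN SET COVER

Claude

*Autonomous unpublished manuscript*

#### Abstract

Suppose that a set cover admits an exchange removing at least $\gamma$ times the weight it adds. We ask for which $\gamma$ some better cover can then be found in randomized polynomial time. For every fixed bound $\Delta\geqslant 3$ on the set-cardinality, and assuming $\mathbf{NP}\not\subseteq\mathbf{BPP}$, we show that the threshold is exactly $(\Delta+1)/3$ for MIN SET COVER and exactly $\Delta-1$ for MIN WEIGHTED SET COVER. Local search succeeds above these values, and no polynomial algorithm succeeds below them. We then show that MAX INDEPENDENT SET behaves differently. In graphs of sufficiently large maximum degree $\Delta$, a rate $O(\Delta/\log\Delta)$ suffices. Without weights, and with an extra factor $2^{O(\Delta)}$ in the running time, a rate $O(\Delta(\log\log\Delta/\log\Delta)^2)$ suffices.

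## 1 Introduction

An instance of MIN WEIGHTED SET COVER consists of sets $S_1,\ldots,S_m$ with positive weights $w_1,\ldots,w_m$. One looks for a lightest sub-family covering their union $C$. In MIN SET COVER all weights are 1. We identify a sub-family with its set of indices, write $w(X)$ for the total weight of $X$, and assume that every set has at most $\Delta$ elements.

**Definition 1.** An *exchange* for a cover $N'$ is a pair $(X,Y)$ such that $\emptyset\neq X\subseteq N'$, $Y\cap N'=\emptyset$, and $(N'\setminus X)\cup Y$ is a cover. Its *rate* is $w(X)/w(Y)$, taken to be infinite if $Y=\emptyset$. It is *improving* if its rate exceeds 1.

For $\gamma>1$, a *$\gamma$-improver* is a randomized polynomial algorithm that receives an instance and a cover. Whenever this cover has an exchange of rate at least $\gamma$, the algorithm must return some improving exchange with probability at least $1/2$.

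There is no restriction on the size of either exchange, or on the way the algorithm works.

**Remark 1.** Suppose that $N'$ has no exchange of rate at least $\gamma$. Then every cover $N^*$ satisfies
$$w(N'\setminus N^*)\leqslant\gamma\, w(N^*\setminus N'). \tag{1}$$
Hence $N'$ has standard approximation ratio at most $\gamma$. Its differential ratio, that is, the weight left out by $N'$ divided by the weight left out by an optimal cover, is at least $1/\gamma$. Solutions satisfying (1) are called *$\gamma$-certified* [2, 16]. If the weights are polynomially bounded integers, iterating a $\gamma$-improver produces one in polynomial time with high probability.

Bazgan, Monnot, Paschos and Serrière [5] obtained differential ratio $2/(\Delta+1)$ for 2-optimal covers, and $1/\Delta$ for a deletion algorithm in the weighted case. Both proofs go through inequalities of the form (1). This suggests asking how far such arguments can be pushed when 2-improvements are replaced by an arbitrary polynomial procedure. We have not found this question in the literature.

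We answer it for every fixed $\Delta\geqslant3$. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, the infimum of the rates $\gamma$ admitting an improver is $(\Delta+1)/3$ without weights (Theorem 1) and $\Delta-1$ with weights (Theorem 2). For graphs it is $o(\Delta)$, even with weights (Theorem 3).

It is asked in [5] whether, for differential approximation, MIN SET COVER is harder than MAX INDEPENDENT SET, and whether weights matter. For improvers, under the same assumption, weights matter for every $\Delta\geqslant3$, and covering is strictly harder for large $\Delta$.

The algorithms of Theorems 1 and 2 adapt the local searches for set packing of Cygan [7] and of Arkin and Hassin [3]. We transfer them by the shrinking idea of Halldórsson and Losievskaja [12], who used it to improve the ratios of [5].

Our main contribution is the matching hardness. The closest earlier results are locality gaps for set packing [3, 10, 17], which apply only to searches among exchanges of limited size. The task of finding any better solution when a *small* improving exchange exists has been studied in parameterized complexity [7, 11]. Inapproximability cannot account for thresholds linear in $\Delta$: the greedy standard ratio is logarithmic, and differential ratio $\Omega(\log\Delta/(\Delta\log\log\Delta))$ is achievable [1].

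For MAX INDEPENDENT SET, Angelidakis et al. [2] gave certified algorithms with factors $\Delta$ (weighted) and $(\Delta+1)/3+\epsilon$ (unweighted). To our knowledge, Theorem 3 yields the first sublinear factors. In the unweighted case it matches, up to factors $\log\log\Delta$, the ordinary approximation ratio of Bansal, Gupta and Guruganesh [4].

Our hardness proof uses two known results. A *unique game* is a bipartite multigraph $(V,V';E)$ with a permutation $\pi_{vu}$ of $[R]=\{1,\ldots,R\}$ on each edge $vu$. A labelling $\sigma:V\cup V'\to[R]$ satisfies this edge if $\pi_{vu}(\sigma(u))=\sigma(v)$. The *value* of the game is the largest fraction of edges satisfied by a labelling. The first result is a consequence of the 2-to-2 Games Theorem.

**Proposition 1.** ([15]) *For every $\zeta>0$ there is $R$ such that it is NP-hard to distinguish unique games of value at least $1/3$ from those of value at most $\zeta$.*

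A *$\rho$-noisy copy* $x'$ of $x\in[q]^R$ keeps each coordinate independently with probability $\rho$ and resamples it uniformly otherwise. Put $T_\rho f(x)=\mathbb E f(x')$. The influence $I_l^{\leqslant t}(f)$ is the squared norm of the Fourier terms of $f$ that have degree at most $t$ and involve coordinate $l$. It is convex in $f$. If $f$ takes values in $[0,1]$, each influence is at most 1 and their sum is at most $t$.

**Proposition 2.** ([9, Theorem 3.1]) *For all $q$, $\rho\in(0,1)$ and $\xi>0$, there are $\delta>0$ and $t$, independent of $R$, with the following property. If $f,f':[q]^R\to[0,1]$ and $I_l^{\leqslant t}(f)<\delta$ for all $l$, then*
$$\mathbb E[f'\,T_\rho f]\leqslant(\mathbb Ef\cdot\mathbb Ef')^{1-\rho}+\xi .$$

The main term in [9] is a Gaussian probability. We have bounded it by $(\mathbb Ef\cdot\mathbb Ef')^{1/(1+\rho)}$, by Gaussian hypercontractivity, and used $1/(1+\rho)\geqslant1-\rho$.

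## 2 A gap result for covering disjoint groups

Both lower bounds come from the next proposition. A group is *covered* when all its elements are.

**Proposition 3.** *Fix an integer $K\geqslant3$ and reals $\eta\in(0,1)$ and $H>0$, and put $\kappa=1/(K-1)$. A randomized polynomial algorithm transforms a SAT formula into an integer $s$, a family $\mathcal G$ of disjoint $K$-element sets, called groups, and a family $\mathcal U$ of subsets of $\bigcup\mathcal G$ of size bounded by a constant. With probability at least $9/10$:*

1. *if the formula is satisfiable, some $s$ members of $\mathcal U$ cover at least $Hs$ groups;*
2. *otherwise, every $Y\subseteq\mathcal U$ covers at most $(\kappa+\eta)|Y|+s$ groups.*

We use a noise test as in [14], sparsified at random as in [18]. Such a test alone would be defeated by choosing many labels per variable. To prevent this, each constraint merges its labels into blocks, and nearby constraints use very different block lengths. Working at many scales is reminiscent of the hardness proof for unique coverage in [8].

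### The construction

Choose the following constants, in this order:

- a rational $\theta\in(0,1)$ such that $\lambda=K-1-3K\theta$ is positive and $(1+\theta)^2/\lambda\leqslant\kappa+\eta/3$;
- $\rho=\theta/(K+1)$, $p=(\rho/3)^K$, $J=\lceil4H/p\rceil$, $\Lambda=\lceil200JK^2/p\rceil$ and $B=3\Lambda/\eta$;
- an integer $D$ with $(1+2\eta/3)^D\geqslant3/\eta$, and $P=\Lambda^{2D+2}$;
- integers $M$ and $r_0$, sufficiently large in terms of the above;
- integer block lengths $d_1,\ldots,d_P$ with $d_1\geqslant Be^{r_0}$ and $d_{j+1}\geqslant B^{2D+2}d_j^{1/\theta}$, and a common multiple $q$ of them;
- $\delta$ and $t$ from Proposition 2 for $\xi=q^{-q(K+1)}/2$, and $\zeta=\delta^2q^{-qK}/(4t)$.

Transform the formula into a unique game by Proposition 1. The *variables* are the triples $(u,x,j)$ with $u\in V'$, $x\in[q]^R$ and $j\in[M\deg(u)]$. Let $s$ be their number. Viewing points of $[q]^R$ as maps $[R]\to[q]$, sample $Js$ independent *constraints*, each as follows:

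1. choose $v\in V$ with probability proportional to its degree, and a uniform $x\in[q]^R$;
2. independently for $a=1,\ldots,K$, choose a uniform edge $vu$ at $v$, a $\rho$-noisy copy $x'$ of $x$, a uniform permutation $\tau_a$ of $[q]$ and a uniform $j\in[M\deg(u)]$;
3. let the $a$-th variable of the constraint be $i_a=(u,\tau_a\circ x'\circ\pi_{vu},j)$.

Each $i_a$ is uniformly distributed over the variables.

View the constraints as hyperedges on the variables. Discard those that repeat a variable, meet at least $\Lambda$ other constraints, or lie on a cycle of the incidence graph containing at most $2D+1$ constraints. Every variable then belongs to at most $\Lambda$ retained constraints.

Give each retained constraint $c$ a length $d(c)\in\{d_1,\ldots,d_P\}$, so that constraints at distance at most $2D+1$ in the intersection graph receive different lengths. Greedy colouring achieves this.

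For $d$ dividing $q$, cut $[q]$ into intervals of length $d$, called *$d$-blocks*. For each retained $c$ and each $d(c)$-block $b$, create the group $\{(c,b,a):a\in[K]\}$. For each variable $i$ and each $l\in[q]$, put in $\mathcal U$ the set
$$U_{i,l}=\{(c,b,a):\ i_a=i\text{ and }\tau_a^{-1}(l)\in b\},$$
where $i_a$ and $\tau_a$ are those of $c$. This set has at most $\Lambda$ elements.

A sub-family $Y\subseteq\mathcal U$ amounts to an assignment of lists $L(i)\subseteq[q]$ with $\sum_i|L(i)|=|Y|$. For any sampled constraint $c$, put $L_a(c)=\tau_a^{-1}(L(i_a))$. Let $g_d(c)$ be the number of $d$-blocks meeting all of $L_1(c),\ldots,L_K(c)$. Then
$$g_d(c)\leqslant q/d\qquad\text{and}\qquad g_d(c)\leqslant\min_a|L(i_a)|. \tag{2}$$
The *gain* of a retained constraint is $g(c)=g_{d(c)}(c)$. The number of groups covered by $Y$ is the total gain.

### Satisfiable formulas

Let $\sigma$ satisfy at least a third of the edges, and put $L(u,x,j)=\{x(\sigma(u))\}$. Consider a constraint whose $K$ edges are satisfied and whose $K$ noisy copies keep coordinate $\sigma(v)$. All its lists $L_a(c)$ equal $\{x(\sigma(v))\}$, so it has gain 1 if retained. By Jensen's inequality, a constraint is of this kind with probability at least $p$. For $M$ large, Chebyshev's inequality gives at least $pJs/2$ such constraints with probability at least $0.99$.

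A given constraint meets at most $JK^2$ others in expectation, so it meets at least $\Lambda$ others with probability at most $p/200$. It repeats a variable with probability at most $K^2/M$.

It lies on a cycle with $l\geqslant2$ constraints with probability at most $(JK^2)^l/M$. Indeed, there are at most $(Js)^{l-1}K^{2l}$ choices of constraints and positions. The first $l-1$ coincidences of variables have probability $1/s$ each, and the last one involves a fresh index $j$.

For $M$ large, a constraint is therefore discarded with probability at most $p/100$. With probability at least $0.96$, at most $pJs/4$ constraints are discarded. The total gain is then at least $pJs/4\geqslant Hs$, which proves item 1.

### Unsatisfiable formulas

From now on, the game has value at most $\zeta$.

**Lemma 1.** *Fix lists $L$, integers $1\leqslant k\leqslant h\leqslant q$, and $k$-subsets $A_1,\ldots,A_K$ of $[q]$. A random constraint satisfies*
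$$\Pr\big[A_a\subseteq L_a(c)\text{ and }|L_a(c)|\leqslant h\text{ for all }a\big]\leqslant4^K(h/q)^{(1-\theta)Kk}.$$

**Proof.** Put $\mu=(h/q)^k\geqslant q^{-q}$. For a $k$-set $A$, define
$$f_u(x)=\Pr_{\tau,j}\big[\tau(A)\subseteq L(u,\tau\circ x,j)\text{ and }|L(u,\tau\circ x,j)|\leqslant h\big].$$
Let $F_v(x)$ be the average of $f_u(x\circ\pi_{vu})$ over the edges at $v$. For uniform $x$, the point $\tau\circ x$ is independent of $\tau$. Hence $\mathbb Ef_u\leqslant\binom hk/\binom qk\leqslant\mu$, and so $\mathbb EF_v\leqslant\mu$.

Given $v$ and $x$, the $K$ events of the statement are independent. The $a$-th has probability $T_\rho F_v(x)$, computed with $A=A_a$. By Hölder's inequality, it suffices to show, for each $A$, that
$$\mathbb E_{v,x}(T_\rho F_v(x))^K\leqslant4^K\mu^{(1-\theta)K}. \tag{3}$$

Suppose first that all influences $I_l^{\leqslant t}(F_v)$ are below $\delta$. Let $\nu$ be the measure of the set $\{T_\rho F_v>2\mu^{1-\theta}\}$. Proposition 2, with $f'$ the indicator of this set, gives
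$$2\nu\mu^{1-\theta}\leqslant(\nu\mu)^{1-\rho}+\xi.$$
If $\nu\geqslant\mu^K$, then $(\nu\mu)^{1-\rho}\leqslant\nu\mu^{1-\theta}$ and $\xi<\nu\mu^{1-\theta}$, a contradiction. So $\nu<\mu^K$, and $\mathbb E_x(T_\rho F_v)^K\leqslant(2^K+1)\mu^{(1-\theta)K}$.

Let $\beta$ be the total probability of the other vertices $v$. Label each of them by some $l$ with $I_l^{\leqslant t}(F_v)\geqslant\delta$. By convexity, for at least a fraction $\delta/2$ of the edges $vu$, coordinate $\pi_{vu}^{-1}(l)$ has influence at least $\delta/2$ in $f_u$. Each $f_u$ has at most $2t/\delta$ coordinates this influential. Label $u$ by a random one of them, if there is any. The expected fraction of satisfied edges is at least $\beta\delta^2/(4t)$. Hence $\beta\leqslant q^{-qK}\leqslant\mu^K$, and (3) follows. ∎

Given lists $L$, put
$$r_i=\ln\frac q{|L(i)|},\qquad h(c)=\max_a|L(i_a)|,\qquad r(c)=\ln\frac q{h(c)}.$$
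Empty lists contribute 0 to all sums below. For $d\in\{d_1,\ldots,d_P\}$, call the pair $(c,d)$ *significant* if $g_d(c)\geqslant h(c)/B>0$. By (2) and the choice of $d_1$, a significant pair satisfies
$$d\leqslant Be^{r(c)}\qquad\text{and}\qquad r_0\leqslant r(c)\leqslant r_{i_a}\leqslant r(c)+\ln B\quad\text{for all }a. \tag{4}$$
A significant pair is *fine* if $d\leqslant e^{\theta r(c)}$, and *critical* otherwise. A retained constraint $c$ receives the same names as the pair $(c,d(c))$. For a set $Q$ of variables, put $\|Q\|=\sum_{i\in Q}|L(i)|$.

**Lemma 2.** *With probability at least $9/10$, for all $L$ and all $Q$, the fine constraints contained in $Q$ have total gain at most $(\kappa+\eta/3)\|Q\|+s$.*

**Proof.** For a sampled constraint $c$, let $Z_L(c)$ be the maximum of $r(c)g_d(c)$ over the fine pairs $(c,d)$, or 0 if there is none. This does not depend on the discarding or on the colouring. So, for fixed $L$, the variables $Z_L(c)$ are independent.

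Fix $d$, $h$ and $k$ with $k\leqslant h\leqslant Bk$, $r=\ln(q/h)\geqslant r_0$ and $d\leqslant e^{\theta r}$. If $h(c)=h$ and $g_d(c)=k$, there are $k$ blocks and $k$-sets $A_a\subseteq L_a(c)$, each having one point in each of these blocks. The number of choices is at most $\binom qkd^{Kk}\leqslant(eBe^{(1+K\theta)r})^k$. By Lemma 1, the event has probability at most
$$\big(4^KeB\,e^{-K\theta r}\big)^k\,e^{-\lambda rk}.$$
Summing over $d$, $h$ and $k$, we get, for $r_0$ large,
$$\mathbb E\,e^{\lambda Z_L(c)}\leqslant1+P\sum_{k\geqslant1}Bk\,\big(4^KeB\,e^{-K\theta r_0}\big)^k\leqslant2 .$$
Moreover, $\sum_{h=0}^q\binom qh(h/q)^he^{-2h}\leqslant\sum_{h\geqslant0}e^{-h}\leqslant2$. Therefore
$$\mathbb E\sum_L\exp\Big(\lambda\sum_cZ_L(c)-\sum_i|L(i)|(r_i+2)\Big)\leqslant2^{(J+1)s}.$$
By Markov's inequality, except with probability $(2/e)^{(J+1)s}\leqslant1/10$, every $L$ satisfies
$$\lambda\sum_cZ_L(c)\leqslant\sum_i|L(i)|(r_i+2)+(J+1)s. \tag{5}$$

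Now fix $L$ and $Q$. For $y\geqslant r_0$, keep the lists with $i\in Q$ and $r_0\leqslant r_i\leqslant y$, empty the others, and apply (5). By (4), a fine constraint $c\subseteq Q$ keeps all its lists once $y\geqslant r(c)+\ln B$. Dividing by $y^2$ and integrating over $[r_0,\infty)$ gives
$$\lambda\sum_{c\subseteq Q,\ c\text{ fine}}\frac{r(c)}{r(c)+\ln B}\,g(c)\leqslant\Big(1+\frac2{r_0}\Big)\|Q\|+\frac{(J+1)s}{r_0}.$$
For $r_0$ large, the total gain is thus at most $(1+\theta)^2\|Q\|/\lambda+s$. The choice of $\theta$ concludes the proof. ∎

We can now prove item 2. Assume the conclusion of Lemma 2 and fix $Y$. The retained constraints that are not significant have total gain at most $\Lambda|Y|/B=\eta|Y|/3$. Put $\alpha=\kappa+2\eta/3$, and choose a set $Q$ of variables maximizing
$$\Phi(Q)=\sum_{c\subseteq Q,\ c\text{ significant}}g(c)-\alpha\|Q\|.$$
It suffices to show that $\Phi(Q)\leqslant s$, since the same bound then holds for the set of all variables. In what follows, we only consider significant constraints contained in $Q$.

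Let $c$ be critical, and let $Q_0(c)$ be its set of variables. Let $Q_{j+1}(c)$ be the union of the constraints meeting $Q_j(c)$. Fix $j<D$ and consider the constraints meeting $Q_j(c)$.

- Their total gain is at least $\alpha\|Q_j(c)\|$, since otherwise deleting $Q_j(c)$ from $Q$ would increase $\Phi$.
- Their total gain is at most $\kappa\|Q_{j+1}(c)\|$. Indeed, short cycles were discarded, so their incidence graph is a tree. Root it at $c$. Each constraint has at least $K-1$ children, and by (2) the list of each child has size at least the gain of that constraint.

Since $\alpha/\kappa\geqslant1+2\eta/3$, the choice of $D$ gives
$$g(c)\leqslant\|Q_0(c)\|\leqslant\frac\eta3\,\|Q_D(c)\|. \tag{6}$$

We claim that the sets $Q_D(c)$, for $c$ critical, are pairwise disjoint. Otherwise, two critical constraints $c$ and $c'$ are joined by at most $2D+1$ steps through significant constraints. Their lengths then differ, say $d(c)<d(c')$. By (4), the value of $r$ changes by at most $\ln B$ per step. As $c$ is critical,
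$$d(c')\leqslant Be^{r(c')}\leqslant B^{2D+2}e^{r(c)}<B^{2D+2}d(c)^{1/\theta},$$
which contradicts the choice of the lengths.

By (6), the critical constraints have total gain at most $\eta\|Q\|/3$. Together with Lemma 2, this gives $\Phi(Q)\leqslant s$ and completes the proof of Proposition 3. ∎

### Removing the additive term

Item 2 does not exclude small profitable sub-families. We deal with them by accumulating many.

**Lemma 3.** *Fix $K$ and $\eta$ as in Proposition 3, $H_0>0$, and a rational $\omega>0$ with $\omega(\kappa+\eta)<1$. Consider the following task. One is given an output of Proposition 3 and a family $\mathcal G'\subseteq\mathcal G$ such that some $s$ members of $\mathcal U$ cover at least $H_0s$ groups of $\mathcal G'$. One must find $X\subseteq\mathcal G'$ and $Y\subseteq\mathcal U$ such that $Y$ covers $X$ and $|Y|<\omega|X|$. If, for every fixed $H$, this task is solvable in randomized polynomial time, then $\mathbf{NP}\subseteq\mathbf{BPP}$.*

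**Proof.** Put $H_1=1/(1-\omega(\kappa+\eta))$ and $H=H_0+H_1$. Answers can be checked, so repetition makes the failure probability negligible. Starting from $\mathcal G'=\mathcal G$, repeatedly solve the task and delete $X$ from $\mathcal G'$. Accept as soon as more than $H_1s$ groups have been deleted, and reject if a call fails earlier.

Under item 1 of Proposition 3, the promise holds at every call, so we accept. Under item 2, suppose that $z$ groups have been deleted. They are covered by at most $\omega z$ members of $\mathcal U$. Hence $z\leqslant(\kappa+\eta)\omega z+s$, that is, $z\leqslant H_1s$, and we never accept. ∎

## 3 Improving a solution of MIN SET COVER

Let $(X,Y)$ be an exchange for $N'$. For every element not covered by $N'\setminus X$, choose a set of $X$ containing it, called its *owner*, and a set of $Y$ containing it. Join these two sets by an edge. This defines a simple bipartite graph $\Gamma$ on $X\cup Y$, of maximum degree at most $\Delta$. Write $\Gamma(X')$ for the neighbourhood of $X'\subseteq X$.

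**Fact 1.** *For every non-empty $X'\subseteq X$, the pair $(X',\Gamma(X'))$ is an exchange.*

Indeed, an element not covered by $N'\setminus X'$ has its owner in $X'$.

We also need a result on set packing. Let $\mathcal F$ be a family of sets of size at most $k$, and let $\mathcal F_0$ be a *packing*, that is, a sub-family of pairwise disjoint sets. An *augmentation* is a packing $Z\subseteq\mathcal F\setminus\mathcal F_0$ meeting fewer than $|Z|$ members of $\mathcal F_0$. Its *pathwidth* is that of the intersection graph of $Z$ and these members.

**Proposition 4.** ([7, Theorem 3.6 and Lemma 3.11]) *Fix $k\geqslant3$ and $\epsilon>0$. If some packing has more than $((k+1)/3+\epsilon)|\mathcal F_0|$ members, then there is an augmentation of size $O(\log|\mathcal F|)$ and pathwidth $O(1)$. Furthermore, if an augmentation of size at most $r$ and pathwidth at most $b$ exists, then one can be found in time $2^{O(rk)}|\mathcal F|^{O(b)}$.*

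Consider the following algorithm, called SC_IMPROVE:

1. if some set of $N'$ is redundant, remove it and stop;
2. assign each element independently to a uniformly random set of $N'$ containing it, and let $C_v$ be the set of elements assigned to $v$;
3. let $\mathcal F_0$ consist of the sets $\{(u,c):c\in S_u\}$, for $u\notin N'$;
4. obtain $\mathcal F$ by adding the set $\{v\}\cup\{(\varphi(c),c):c\in C_v\}$ for every $v\in N'$ and every map $\varphi:C_v\to[m]\setminus N'$ such that $c\in S_{\varphi(c)}$ for all $c$;
5. search for an augmentation of size $O(\log m)$ and pathwidth $O(1)$;
6. if one is found, remove the sets $v$ and add the sets $\varphi(c)$ occurring in it.

**Theorem 1.** *Fix $\Delta\geqslant3$. MIN SET COVER has a $\gamma$-improver for every $\gamma>(\Delta+1)/3$. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, it has none for $1<\gamma<(\Delta+1)/3$.*

**Proof.** The family $\mathcal F$ has $O(m^{\Delta+1})$ members, each of size at most $\Delta+1$. So SC_IMPROVE is polynomial. Step 6 produces a cover, since every element assigned to a removed set lies in an added one. The removed sets are distinct and outnumber the added ones.

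Suppose that Step 1 does not apply and that $(X,Y)$ has rate at least $\gamma>(\Delta+1)/3$. Represent each vertex of $\Gamma$ by the set of its incident edges, padded with new elements to size $\Delta$. Then $X$ and $Y$ become packings with intersection graph $\Gamma$. Proposition 4, with $k=\Delta$, gives $X'\subseteq X$ of size $O(\log m)$ such that $|\Gamma(X')|<|X'|$ and $X'\cup\Gamma(X')$ induces a graph of bounded pathwidth.

Consider an element lying in $j\geqslant1$ sets of $X'$. If $N'\setminus X'$ covers it, Step 2 assigns it outside $X'$ with probability at least $1/(j+1)$. Otherwise, Step 2 assigns it to its owner with probability $1/j$. Both values are at least $2^{-j}$.

So, with probability at least $2^{-\Delta|X'|}=m^{-O(1)}$, every $v\in X'$ receives only elements that it owns. In this case, let $\varphi(c)$ be the set of $Y$ chosen for $c$ in the definition of $\Gamma$. We obtain an augmentation whose intersection graph is a subgraph of the one induced by $X'\cup\Gamma(X')$, so Step 5 succeeds. Polynomially many runs give a $\gamma$-improver.

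For the lower bound, we apply Lemma 3 with $K=3$, $\eta=1/4$ and $\omega=1$. Given $\mathcal G'$, build a *chain* for every $U\in\mathcal U$ and every non-empty $A\subseteq U\cap\bigcup\mathcal G'$, as follows. (Similar chains occur in the locality gap of [10].)

- Split $A$ into $\lceil|A|/(\Delta-2)\rceil$ ordered *pieces* of size at most $\Delta-2$.
- For every two consecutive pieces, create two new elements and add one to each piece. The set formed by these two elements is a *link*.

The instance consists of the groups of $\mathcal G'$, the links and the pieces. It has polynomial size, and its sets have at most $\Delta$ elements. The cover $N'$ consists of the groups and the links, which partition the ground set.

An exchange adding $j\geqslant1$ pieces of a chain removes at most $j-1$ of its links. It removes no link of an unused chain. Hence an improving exchange removes more groups than it uses chains. Replacing each used chain by its set $U$ solves the task of Lemma 3.

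It remains to check that the improver's promise holds. Suppose that $s$ members of $\mathcal U$ cover $z\geqslant H_0s$ groups of $\mathcal G'$, where $H_0>1$. Distribute the $3z$ elements of these groups among these members, and add the corresponding chains. There are at most $s$ chains, with $y\leqslant3z/(\Delta-2)+s$ pieces in total. We can then remove $z$ groups and at least $y-s$ links. The rate is at least
$$1+\frac{z-s}{y}\geqslant1+\frac{H_0-1}{3H_0/(\Delta-2)+1},$$
which tends to $(\Delta+1)/3$ as $H_0$ grows. For $\gamma<(\Delta+1)/3$ and $H_0$ large, a $\gamma$-improver thus solves the task of Lemma 3. ∎

## 4 Improving a solution of MIN WEIGHTED SET COVER

For a fixed integer $t\geqslant2$, let WSC_IMPROVE be the following deterministic algorithm:

1. enumerate the exchanges removing at most $t$ sets and adding at most $\Delta t$ sets;
2. output an improving one, if there is any.

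**Theorem 2.** *Fix $\Delta\geqslant3$. MIN WEIGHTED SET COVER has a $\gamma$-improver for every $\gamma>\Delta-1$. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, it has none for $1<\gamma<\Delta-1$, even on instances with only two fixed weights.*

**Proof.** Suppose that WSC_IMPROVE finds nothing. Let $(X,Y)$ be any exchange and $\Gamma$ its graph. By König's theorem, $\Gamma$ has a proper edge-colouring with $\Delta$ colours. For each $u\in Y$ of degree $\Delta$, join its two neighbours along colours 1 and 2. This gives a multigraph on $X$ whose components are paths and cycles.

Leave the components with at most $t$ vertices intact. In each larger cycle, delete a random edge. Then, in each path with more than $t$ vertices, delete every $t$-th edge, with a random offset. The remaining components $X_1,X_2,\ldots$ have at most $t$ vertices, and each edge was deleted with probability at most $2/t$.

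Every $u\in Y$ therefore belongs, in expectation, to at most $\Delta-1+2/t$ of the sets $\Gamma(X_j)$. By Fact 1 and the failure of the algorithm, $w(X_j)\leqslant w(\Gamma(X_j))$ for all $j$. Summing and taking expectations gives
$$w(X)\leqslant(\Delta-1+2/t)\,w(Y).$$
So the algorithm is a $\gamma$-improver as soon as $\Delta-1+2/t<\gamma$.

For the lower bound, let $K=\Delta$. Fix a rational $\omega$ with $\gamma<\omega<\Delta-1$, and then $\eta$ with $\omega(\kappa+\eta)<1$. Given $\mathcal G'$, let $N'$ consist of its groups, each of weight $\omega$. The other sets have weight 1. They are the non-empty subsets of size at most $\Delta$ of the sets $U\cap\bigcup\mathcal G'$, for $U\in\mathcal U$.

An improving exchange satisfies $|Y|<\omega|X|$. Replacing each added set by a member of $\mathcal U$ containing it solves the task of Lemma 3.

Suppose that $s$ members of $\mathcal U$ cover $z\geqslant H_0s$ groups. Distribute the $\Delta z$ elements among these members, and cut each share into as few sets of size at most $\Delta$ as possible. This uses at most $z+s$ sets of weight 1. The resulting exchange has rate at least $\omega H_0/(H_0+1)$, which exceeds $\gamma$ for $H_0$ large. Lemma 3 concludes the proof. ∎

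## 5 Improving a solution of MAX INDEPENDENT SET

Assume now that every element lies in exactly two sets. The sets are then the vertices of a graph of maximum degree at most $\Delta$, and covers are the complements of independent sets. A pair $(X,Y)$, with $\emptyset\neq X\subseteq N'$ and $Y\cap N'=\emptyset$, is an exchange exactly when $X$ is independent and $Y$ contains the set $Y(X)$ of neighbours of $X$ outside $N'$.

**Theorem 3.** *Let $\Delta$ be sufficiently large. Weighted graphs of maximum degree at most $\Delta$ admit a $\gamma$-improver with $\gamma=256\,\Delta/\ln\Delta$. Unweighted ones admit a $\gamma$-improver with $\gamma=2000\,\Delta(\ln\ln\Delta/\ln\Delta)^2$, running in time $2^{O(\Delta)}m^{O(1)}$.*

**Proof.** Below, $v$ and $v'$ denote vertices of $N'$, and $u$ denotes a vertex outside $N'$. Compute vectors $a_i$, with $x_i=\|a_i\|^2$, such that
$$\langle a_v,a_{v'}\rangle=0\ \text{ for every edge }vv',\qquad\langle a_v,a_u\rangle=x_v\ \text{ for every edge }vu,$$
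$$\sum_vw_vx_v=1,\qquad\sum_uw_ux_u\leqslant1/\gamma .$$
If $(X,Y)$ has rate at least $\gamma$, a multiple of the indicator of $X\cup Y$ solves this semidefinite program. As usual, we neglect the numerical error in solving it. By the Cauchy–Schwarz inequality, $x_u\geqslant x_v$ on every edge $vu$.

We round with Gaussian thresholds, as in [13]. Let $g$ be a standard Gaussian vector, and put $z_i=\langle g,a_i\rangle/\|a_i\|$ when $a_i\neq0$. Let $\tau=\sqrt{(\ln\Delta)/2}$, so that $\Pr[z_i\geqslant\tau]\geqslant\Delta^{-1/2}$ for $\Delta$ large.

For each scale $\lambda>0$ considered, we shall choose a set $W_\lambda\subseteq\{v:x_v\geqslant\lambda\}$ and *mark* some of its vertices, subject to three conditions:

- each $v\in W_\lambda$ is marked with probability $1/(2\Delta)$;
- two adjacent vertices are both marked with probability at most $1/(2\Delta)^2$;
- marking $v$ requires $z_v\geqslant\tau$, and depends only on $z_v$ and on randomness independent of $g$.

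Let $X_\lambda$ be the set of marked vertices with no marked neighbour, and let $Y_\lambda=Y(X_\lambda)$. Each $v\in W_\lambda$ lies in $X_\lambda$ with probability at least $1/(4\Delta)$. A vertex $u$ can lie in $Y_\lambda$ only if $x_u\geqslant\lambda$, and we claim that
$$\Pr[u\in Y_\lambda]\leqslant2\exp\big(-\tau^2\lambda/(8x_u)\big). \tag{7}$$

To see this, put $b=(\tau/2)\sqrt{\lambda/x_u}$. For a neighbour $v\in W_\lambda$, the variable $z_u$ equals $\sqrt{x_v/x_u}\,z_v$ plus a centred Gaussian of variance at most 1, independent of $z_v$. Thus $\Pr[z_u<b\mid v\text{ marked}]\leqslant e^{-b^2/2}$. We also have $\Pr[z_u\geqslant b]\leqslant e^{-b^2/2}$. A union bound over the neighbours of $u$ gives (7).

It suffices to show that some scale satisfies
$$W_\lambda\neq\emptyset\qquad\text{and}\qquad\mathbb E\,w(Y_\lambda)\leqslant w(W_\lambda)/(8\Delta). \tag{8}$$
Indeed, $w(X_\lambda)-w(Y_\lambda)$ then has mean at least $w(W_\lambda)/(8\Delta)$ and never exceeds $w(W_\lambda)$. So it is positive with probability at least $1/(8\Delta)$. There will be at most $m$ distinct non-empty sets $W_\lambda$, and the algorithm tries each of them $O(\Delta)$ times.

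*The weighted case.* Let $W_\lambda=\{v:x_v\geqslant\lambda\}$. Mark $v$ when $z_v$ lies in its upper tail of probability $1/(2\Delta)$. Adjacent vertices have orthogonal vectors, so they are marked independently. We have $\int_0^\infty w(W_\lambda)\,d\lambda=1$, while (7) gives
$$\int_0^\infty\mathbb E\,w(Y_\lambda)\,d\lambda\leqslant\frac{16}{\tau^2}\sum_uw_ux_u\leqslant\frac{16}{\tau^2\gamma}=\frac1{8\Delta}.$$
Hence some scale satisfies (8).

*The unweighted case.* Put $\ell=\ln\Delta/\ln\ln\Delta$, $L=\Delta/\gamma=\ell^2/2000$ and $\beta=(\ln\Delta)^{-3}$. Add to the program a variable $y_{u,A}\geqslant0$ for each $u$ and each independent set $A$ of neighbours of $u$, with the constraints
$$\sum_Ay_{u,A}=x_u\ \text{ for every }u,\qquad\sum_{A\ni v}y_{u,A}=x_v\ \text{ for every edge }vu.$$
An exchange of rate at least $\gamma$ still gives a solution, with $A$ the set of neighbours of $u$ in $X$.

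Call $v$ *good* if $\sum_{u\sim v}x_u\leqslant2Lx_v$. Since $\sum_v\sum_{u\sim v}x_u\leqslant L$, the good vertices carry at least half of $\sum_vx_v=1$. For $\lambda$ an integer power of 2, let $W_\lambda$ be the set of good vertices with $\lambda\leqslant x_v<2\lambda$. Then $\sum_\lambda\lambda|W_\lambda|\geqslant1/4$.

At scale $\lambda$, call $u$ *far* if $x_u>\ell\lambda/48$. A vertex of $W_\lambda$ has at most $192L/\ell$ far neighbours. Independently, each far vertex $u$ picks at most one set, choosing $A$ with probability $\beta y_{u,A}/x_u$. Say that $v\in W_\lambda$ is *accepted* if each of its far neighbours picks a set containing $v$. This has probability
$$p_v\geqslant\Big(\frac\beta{2L}\Big)^{192L/\ell}\geqslant(\ln\Delta)^{-960L/\ell}\geqslant\Delta^{-1/2}.$$

Mark an accepted vertex $v$ when $z_v$ lies in its upper tail of probability $1/(2\Delta p_v)$. As this probability is at most $\Delta^{-1/2}$, marking forces $z_v\geqslant\tau$. Two adjacent vertices with a common far neighbour are never both accepted, and other adjacent vertices are marked independently. So the three conditions hold.

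A far vertex lies in $Y_\lambda$ with probability at most $\beta$. By (7), any other vertex does so with probability at most $2\beta$. Consequently,
$$\sum_\lambda\lambda\,\mathbb E|Y_\lambda|\leqslant2\beta\sum_u\sum_{\lambda\leqslant x_u}\lambda\leqslant\frac{4\beta L}\Delta\leqslant\frac1{32\Delta},$$
and some scale satisfies (8). ∎

By Remark 1, Theorem 3 gives randomized certified algorithms with the same factors, provided that the weights are polynomially bounded integers.

Approximating MAX INDEPENDENT SET within some factor of order $\Delta/\log^2\Delta$ is NP-hard under randomized reductions [6]. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, the unweighted rate of Theorem 3 is therefore optimal up to a factor $O((\log\log\Delta)^2)$.

## 6 Conclusions and open problems

Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, no polynomial procedure has a better improvement threshold for set covers than local search. Exchanges of logarithmic size suffice without weights, and exchanges of constant size suffice with weights. In particular, the factors $(\Delta+1)/2$ and $\Delta$ of [5] can be lowered by improvers only towards $(\Delta+1)/3$ and $\Delta-1$.

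Three questions remain open.

- Our lower bounds concern a cover supplied with the instance. They do not apply to an algorithm that builds its own cover, or that makes worsening moves. Can an $o(\Delta)$-certified set cover be computed in polynomial time?
- Do improvers exist at the exact rates $(\Delta+1)/3$ and $\Delta-1$?
- Are the two rates of Theorem 3 optimal up to constant factors? If so, weights matter for graphs too.
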